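\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gJ}{\nabla J}
\newcommand{\Jb}{\bar J}
\newcommand{\ab}{\bar a}
\newcommand{\bias}{\tilde\phi}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\IP}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Necessary and Sufficient Bias and Variance Conditions\\
for the Convergence of Batch Updating,\\ With or Without Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reddy and Vidyasagar gave sufficient conditions for the almost sure
convergence of batch updating on nonconvex functions, when the search
direction is biased and has unbounded variance.
In this paper we replace them by three summability conditions that are
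necessary as well as sufficient, for arbitrary bias and variance sequences.
The result also covers the Heavy Ball and Nesterov iterations with decaying
steps, including the case where the momentum parameter tends to one.
We further determine when the gradient must converge to zero, and not merely
have lower limit zero.
Within our class of schedules, this is so exactly when the step size times the
squared length of the momentum memory stays bounded.
In every other case, one fixed smooth coercive function of one variable is a
counterexample, even with exact gradients.
\end{abstract}

\section{Introduction}

\subsection{Scope of the Paper}

Suppose that a smooth function $J:\R^d\to\R$, not necessarily convex, is to be
minimized by the iteration $\theta_{t+1}=\theta_t+\alpha_t\phi_{t+1}$.
In batch updating, the random direction $\phi_{t+1}$ moves only some
coordinates, and it may be computed from noisy function values.
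As an estimate of $-\gJ(\theta_t)$ it then has a bias $b_t$, and a variance
$\sigma_t^2$ that can grow with $t$.
Reddy and Vidyasagar \cite[Theorem 1]{RV} showed that, if $J$ is coercive and
\begin{equation}\label{eq:old}
\sum_t\alpha_t^2<\infty,\quad \sum_t\alpha_tb_t<\infty,\quad
\sum_t\alpha_t^2\sigma_t^2<\infty,\quad \sum_t\alpha_t=\infty,
\end{equation}
then almost surely the iterates are bounded and
$\liminf_t\nm{\gJ(\theta_t)}=0$.
If all stationary points are global minimizers, the iterates approach them.
They left momentum methods open, and reported experiments in which such methods
fail with approximate gradients.

We find the exact conditions for these conclusions, with or without momentum
(Theorems \ref{thm:1} and \ref{thm:2}).
Without momentum, the condition on the bias is easy to describe.
Cut time into windows on which the step sizes add up to about one.
Then the sums of $\alpha_tb_t$ over the windows must be \emph{square summable},
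whereas \eqref{eq:old} asks them to be summable.

With momentum, the answer depends on the number $m_t$ of steps for which a
search direction is remembered.
The weight attached to the errors is $\min\{\alpha_tm_t,\sqrt{\alpha_t}\}$.
If $\alpha_tm_t^2$ stays bounded, the conditions are those for the plain
iteration with step size $\alpha_tm_t$, and the gradient tends to zero.
If $\alpha_tm_t^2\to\infty$, the bias condition takes a different form, and
the lower limit cannot be replaced by a limit (Theorem \ref{thm:3}).

The parameters in this paper are deterministic, satisfy $\alpha_tm_t\to0$, and
obey a regularity condition that is automatic when the momentum is bounded away
from one.
In particular, constant step sizes are not covered.
Necessity is meant in the worst case, over all objective functions and search
directions that satisfy the assumptions.

\section{Literature Review}

\textbf{Biased search directions:}
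Bertsekas and Tsitsiklis \cite{BT} proved convergence of the gradient when the
bias is of the order of the step size.
Karandikar and Vidyasagar \cite{KV} extended \cite{RV} to bias and variance
bounds that depend on the iterate, and observed that one hypothesis of
\cite{RV} is redundant. We use both refinements.
That the bias can enter descent estimates through its square is known; see
Ajalloeian and Stich \cite{AS}.

\noindent\textbf{Momentum bounded away from one:}
The theory of \cite{RV} is extended to constant momentum in \cite{TV}, and to
variable momentum $\mu_t\le\bar\mu<1$ in \cite{V}.
Qiu, Ma and Milzarek \cite{QMM} prove convergence of the gradient for constant
momentum using time windows, a classical device that is also used here.

\noindent\textbf{Momentum tending to one:}
The corresponding differential equation was studied by Cabot, Engler and Gadat
\cite{CEG}.
Stochastic versions with unbiased directions are analyzed in
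\cite{GPS,Git,BBHS} and, for convex functions, in \cite{SGD}.
Our change of variables is the moving average form of \cite{SGD}, and our
Lyapunov function is a variant of the energy with a cross term in \cite{GPS}.
The recent counterexamples \cite{NC1,NC2} concern convergence to a point for
convex functions, and not convergence of the gradient.

\noindent\textbf{Similar works:} The closest results are the following.
\begin{enumerate}
\item \cite[Theorem 1]{V} assumes \eqref{eq:old}, excludes $\mu_t\to1$, and
has no converse. It permits random parameters, which we do not.
\item \cite[Theorem 3.4]{BBHS} proves boundedness of a Nesterov-type scheme
when, in our notation, $b_t=0$, $\sigma_t$ is constant and
$\sum_t\alpha_t<\infty$.
An analogous noise condition appears in \cite{GPS}, for a different
discretization.
\item \cite[Theorem 3.3]{BBHS} asserts that bounded runs of that scheme
approach the stationary points, whenever the critical values of the coercive
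objective have empty interior.
Theorem \ref{thm:3} shows that this assertion needs a further hypothesis; see
Section \ref{ssec:statements}.
\end{enumerate}

\section{General Convergence Theorems}

\subsection{Various Assumptions}

Fix step sizes $\alpha_t>0$, momentum parameters $\mu_t\in[0,1)$, and
$\ell\in[0,1]$. Starting from a deterministic $\theta_0$ and $v_0=0$, let
\begin{equation}\label{eq:alg}
y_t=\theta_t+\ell\mu_tv_t,\qquad v_{t+1}=\mu_tv_t+\alpha_t\phi_{t+1},\qquad
\theta_{t+1}=\theta_t+v_{t+1},
\end{equation}
where $\phi_{t+1}$ estimates $-\gJ(y_t)$.
The Heavy Ball method has $\ell=0$, Nesterov's method has $\ell=1$, and the
iteration of \cite{RV} has $\mu_t\equiv0$.

The assumptions on $J$ are numbered as in \cite{RV}.
Assumptions (J3) and (J5) of that paper are not needed.
\begin{enumerate}
\item[(J1)] $\gJ$ is Lipschitz with constant $L>0$, and $J^*:=\inf J>-\infty$.
We write $\Jb=J-J^*$.
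\item[(J2)] The sublevel sets of $J$ are compact.
\item[(J4)] $\inf\{\nm{\gJ(\theta)}:\epsilon\le\Jb(\theta)\le M\}>0$ whenever
$0<\epsilon<M<\infty$.
\end{enumerate}

Let $\{\phi_t\}$ be adapted to a filtration $\{\mathcal F_t\}$, and write $E_t$
for $E(\cdot\mid\mathcal F_t)$. The bias and the noise are
\[
\bias_t=E_t\phi_{t+1}+\gJ(y_t),\qquad \zeta_{t+1}=\phi_{t+1}-E_t\phi_{t+1}.
\]
The schedule enters through the \emph{memory}
$m_t=1+\mu_{t+1}+\mu_{t+1}\mu_{t+2}+\cdots$ and the quantities
\[
\gamma_t=\alpha_tm_t,\qquad q_t=\alpha_tm_t^2,\qquad
a_t=(1+q_t)^{-1/2},\qquad \nu_t=a_t\gamma_t .
\]
Thus $\gamma_t\phi_{t+1}$ is the total displacement that $\phi_{t+1}$
eventually causes, and $a_t$ measures the damping.
Since $\nu_t^{-2}=\gamma_t^{-2}+\alpha_t^{-1}$, the weight $\nu_t$ is
comparable to $\min\{\gamma_t,\sqrt{\alpha_t}\}$.
We assume the following, where $b_t,\sigma_t,\omega_t\ge0$ are deterministic.
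\begin{enumerate}
\item[(D1)] $\nm{\bias_t}^2\le b_t^2(1+\Jb(y_t))$.
\item[(D2)] $E_t\nm{\zeta_{t+1}}^2\le\sigma_t^2(1+\Jb(y_t))
+\omega_t\nm{\gJ(y_t)}^2$, where $\gamma_t\omega_t\to0$.
\item[(M1)] The memory is finite, and $\gamma_t\to0$.
\item[(M2)] $q_t$ has a limit $q_\infty\in[0,\infty]$.
If $q_\infty=\infty$, then for some $C$ and all large $t$,
\[
m_{t+1}\le m_t+C,\qquad 1-1/m_t\le q_{t+1}/q_t\le1+C/m_t .
\]
\end{enumerate}

\begin{example}\label{ex:1}
If $\sup_t\mu_t<1$, then (M1) and (M2) say only that $\alpha_t\to0$.
Here $q_\infty=0$, and both $\gamma_t$ and $\nu_t$ are comparable to $\alpha_t$.
\end{example}

\begin{example}\label{ex:2}
Let $1-\mu_t\sim ct^{-\beta}$, where $0<\beta\le1$, $c>0$, and $c>1$ if
$\beta=1$. This includes Nesterov's choice $\mu_t=t/(t+3)$.
Let $\alpha_t=\alpha_0(t+1)^{-p}$ with $p>\beta$.
Summing the series gives $m_t\sim t^\beta/c$ if $\beta<1$, and
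$m_t\sim t/(c-1)$ if $\beta=1$.
Hence $m_{t+1}-m_t=(1-\mu_{t+1})m_{t+1}-1$ tends to $0$ or $1/(c-1)$
respectively, and $m_t(q_{t+1}/q_t-1)$ tends to $0$ or $(2-p)/(c-1)$.
So (M1) and (M2) hold, and $q_\infty=\infty$ exactly when $p<2\beta$.
\end{example}

Finally we define the \emph{windows} $I_k=[t_k,t_{k+1})$.
Let $t_0=0$, and let $t_{k+1}$ be the least $t$ with
$\sum_{t_k\le i<t}\nu_i\ge1$.
If there is no such $t$, then $I_k=[t_k,\infty)$ is the last window. Put
\[
B_k=\sum_{t\in I_k}\nu_tb_t,\qquad \ab_k=a_{t_k}.
\]

\subsection{Theorem Statements}\label{ssec:statements}

The three conditions are
\begin{gather}
\sum_t\nu_t^2\sigma_t^2<\infty,\tag{C1}\\
\sum_k\min\{B_k,\;B_k^2/\ab_k\}<\infty,\tag{C2}\\
\sum_t\gamma_t=\infty.\tag{C3}
\end{gather}

\begin{theorem}\label{thm:1}
Assume (J1), (D1), (D2), (M1) and (M2). The following hold almost surely.
\begin{enumerate}
\item Under (C1) and (C2), the sequences $\{J(\theta_t)\}$ and
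$\{\gJ(\theta_t)\}$ are bounded, and
$\sum_ta_t\nu_t\nm{\gJ(\theta_t)}^2<\infty$.
If (J2) holds, $\{\theta_t\}$ is bounded.
\item Under (C1)--(C3), $\liminf_t\nm{\gJ(\theta_t)}=0$.
If $q_\infty<\infty$, then $\gJ(\theta_t)\to0$ and $J(\theta_t)$ converges.
\item Under (C1)--(C3) and (J4), $J(\theta_t)\to J^*$ and $\gJ(\theta_t)\to0$.
\item Under (C1)--(C3), (J2) and (J4), the distance from $\theta_t$ to the set
of minimizers tends to zero.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:2}
Fix $\ell$, a schedule satisfying (M1) and (M2), and any nonnegative sequences
$\{b_t\}$, $\{\sigma_t\}$ for which one of (C1)--(C3) fails.
Then there are $J:\R\to\R$ satisfying (J1) and (J2), a point $\theta_0$, and
search directions with $|\bias_t|\le b_t$ and $E_t\zeta_{t+1}^2\le\sigma_t^2$,
with the following properties.
\begin{enumerate}
\item If (C3) fails, then $\inf_t|J'(\theta_t)|>0$.
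\item If (C3) holds, then $\{\theta_t\}$ is almost surely unbounded.
\end{enumerate}
The function also satisfies (J4), except possibly when $q_\infty=\infty$ and
only (C2) fails.
\end{theorem}

\begin{theorem}\label{thm:3}
There is a $C^\infty$ function $J:\R\to\R$, satisfying (J1) and (J2) and having
countably many stationary points, with the following property.
For every $\ell$ and every schedule satisfying (M1) and (M2) with
$q_\infty=\infty$, there is a $\theta_0$ for which the exact iteration
$\phi_{t+1}=-J'(y_t)$ has $\limsup_t|J'(\theta_t)|>0$.
\end{theorem}

By Example \ref{ex:1}, Theorem \ref{thm:1} contains \cite[Theorem 1]{RV}.
If $q_\infty<\infty$, then (C2) reads $\sum_kB_k^2<\infty$.
In general (C2) follows from $\sum_t\nu_tb_t<\infty$.
It also follows from $\sum_t\gamma_tb_t^2<\infty$, by Schwarz's inequality and
Lemma \ref{lem:sched}(b) below.
It is strictly weaker than either condition.
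For instance, take $\mu_t=0$ and $\alpha_t=1/(t+1)$, and let $b_t$ vanish except
that $\nu_{t_k}b_{t_k}=1/(k+1)$.
Then (C2) holds, although both series diverge and $b_t$ is unbounded.

Now consider \cite[Algorithm 2]{BBHS} with exact gradients, steps $n^{-2/3}$
and friction parameter $3/2$.
It has the form \eqref{eq:alg} with $\ell=0$, $\alpha_t=(t+1)^{-4/3}$ and
$1-\mu_t\sim7/(6t)$.
By Example \ref{ex:2}, Theorem \ref{thm:3} applies, and gives a counterexample
to \cite[Theorem 3.3]{BBHS} as stated.

\subsection{Proof of Main Convergence Theorem}

The letters $c,C$ denote positive constants that may change from line to line,
and $\asymp$ denotes equality up to such constants.
We use two standard consequences of (J1), see \cite{BT,KV}:
\begin{equation}\label{eq:descent}
J(x+h)\le J(x)+\IP{\gJ(x)}{h}+\tfrac L2\nm h^2,\qquad
\nm{\gJ(x)}^2\le2L\Jb(x).
\end{equation}
We also use the theorem of Robbins and Siegmund \cite{RS}.

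\begin{lemma}\label{lem:RS}
Let $V_t,D_t,\psi_t$ be nonnegative and adapted, with
$E_tV_{t+1}\le V_t+D_t-\psi_t$.
Almost surely on the event $\sum_tD_t<\infty$, the sequence $V_t$ has a finite
limit and $\sum_t\psi_t<\infty$.
\end{lemma}

Define
\[
\lambda_t=1/m_t,\qquad e_t=\mu_tm_tv_t,\qquad u_t=a_te_t,\qquad
\Pi_{s,t}=\prod_{s\le i<t}(1-\lambda_i).
\]
Note that $\gamma_t=\lambda_tq_t$.
Since $m_t=1+\mu_{t+1}m_{t+1}$, the iteration \eqref{eq:alg} becomes
\begin{equation}\label{eq:ima}
\theta_{t+1}=\theta_t+\lambda_t(e_t+\gamma_t\phi_{t+1}),\quad
e_{t+1}=(1-\lambda_t)(e_t+\gamma_t\phi_{t+1}),\quad
y_t=\theta_t+\ell\lambda_te_t .
\end{equation}
Consequently, for $s\le t$,
\begin{equation}\label{eq:sol}
\begin{aligned}
e_t&=\Pi_{s,t}e_s+\sum_{s\le i<t}\Pi_{i,t}\gamma_i\phi_{i+1},\\
\theta_t&=\theta_s+(1-\Pi_{s,t})e_s
+\sum_{s\le i<t}(1-\Pi_{i,t})\gamma_i\phi_{i+1}.
\end{aligned}
\end{equation}

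\begin{lemma}\label{lem:sched}
Assume (M1) and (M2).
\begin{enumerate}
\item[(a)] We have $\lambda_t\ge a_t\nu_t$ and $\sum_t\lambda_t=\infty$.
Condition (C3) implies $\sum_ta_t\nu_t=\infty$, so that there are infinitely
many windows.
\item[(b)] We have $a_t\asymp\ab_k$ on $I_{k-1}\cup I_k\cup I_{k+1}$.
If $t_k\le i\le n\le t_{k+2}$, then $1-\Pi_{i,n}\le C\ab_k$.
If $i\in I_k$ and $n=t_{k+2}$, then also $1-\Pi_{i,n}\ge c\ab_k$.
\item[(c)] If $q_\infty=\infty$, then $\lambda_t\sim a_t\nu_t=o(\nu_t)$,
$\nu_t^2=o(\lambda_t)$, $a_{t+1}/a_t=1+O(\lambda_t)$, and
\begin{equation}\label{eq:euler}
\begin{aligned}
u_{t+1}&=(1+O(\lambda_t))(u_t+\nu_t\phi_{t+1}),\\
y_{t+1}-y_t&=(\nu_t+O(\lambda_t))u_t+O(\nu_t^2)\phi_{t+1}.
\end{aligned}
\end{equation}
The $O$-terms are scalars that depend only on $\ell$ and the schedule.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $a_t\nu_t=\lambda_tq_t/(1+q_t)$.
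The number $m_s\Pi_{s,t}=\mu_{s+1}\cdots\mu_tm_t$ is a tail of the series for
$m_s$, so it tends to zero as $t\to\infty$, for every $s$.
Hence $\sum_t\lambda_t=\infty$.
Also $a_t\nu_t\asymp\gamma_t$ if $q_\infty<\infty$, and
$a_t\nu_t\sim\lambda_t$ otherwise. This proves (a).

For (c), note that $\nu_t^2\sim\alpha_t=\gamma_t\lambda_t$.
The estimate for $a_{t+1}/a_t$ follows from (M2), and with \eqref{eq:ima} it
gives the first line of \eqref{eq:euler}.
Since $(1-\mu_{t+1})m_{t+1}\le C$ and $m_{t+1}\ge m_t-1$, we have
$1-\mu_{t+1}=O(\lambda_t)$. The second line now follows from the identities
\[
y_{t+1}-y_t=\bigl(1-\ell(1-\mu_{t+1})\bigr)v_{t+1}+\ell\alpha_t\phi_{t+1},
\qquad v_{t+1}=(\nu_t+a_t\lambda_t)u_t+\alpha_t\phi_{t+1}.
\]

The first two claims of (b) are trivial if $q_\infty<\infty$.
Otherwise they follow from (c), because $\sum_{I_k}\nu_t\le C$ and
$1-\Pi_{i,n}\le\sum_{i\le t<n}\lambda_t$.
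The last claim follows from (a) and
$\Pi_{i,n}\le\exp(-\sum_{I_{k+1}}\lambda_t)$.
\end{proof}

Next we introduce the Lyapunov function. Let $K=8L$.
Put $\kappa_t=1/(1+Kq_\infty)$ if $q_\infty<\infty$, and
$\kappa_t=1/(1+Kq_t)$ otherwise. In both cases $\kappa_t\asymp a_t^2$. Define
\[
x_t=\theta_t+\kappa_te_t,\qquad
V_t=\Jb(x_t)+\tfrac K2\kappa_t\nm{e_t}^2,\qquad
N_t=\nm{\gJ(\theta_t)}+\nm{u_t}.
\]

\begin{lemma}\label{lem:drift}
For all $t$ beyond a deterministic time that does not depend on $\theta_0$,
\begin{equation}\label{eq:comp}
\nm{\gJ(y_t)}\le CN_t,\qquad |V_t-\Jb(\theta_t)|\le CN_t^2,\qquad
N_t^2+\Jb(\theta_t)+\Jb(y_t)\le CV_t ,
\end{equation}
and, with a constant $c_0>0$,
\begin{equation}\label{eq:drift}
E_tV_{t+1}\le V_t-c_0a_t\nu_tN_t^2+D_t,
\end{equation}
where
$D_t=C\nu_tb_tN_t\sqrt{1+V_t}+C\nu_t^2(b_t^2+\sigma_t^2)(1+V_t)$.
\end{lemma}

\begin{proof}
We drop the index $t$ and write $\phi=\phi_{t+1}$. Put
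\[
A=\lambda+(1-\lambda)\kappa_{t+1},\qquad
\rho=(1-\lambda)^2\kappa_{t+1}/\kappa .
\]
We claim that, for large $t$,
\begin{equation}\label{eq:rel}
\begin{gathered}
\lambda\le\kappa,\qquad K\kappa q\le1,\qquad \rho\le1-\lambda,\qquad
A=\kappa(1+o(1)),\\
(A-\kappa)^2=o(\kappa\lambda),\qquad
A-\kappa-K\kappa\rho\gamma=o(\kappa\lambda\sqrt q).
\end{gathered}
\end{equation}
There are three cases.
\begin{itemize}
\item If $q_\infty=0$, then $A=\kappa=1$ and
$\gamma=\lambda q=o(\lambda\sqrt q)$.
\item If $0<q_\infty<\infty$, then $\lambda\to0$, $\rho=(1-\lambda)^2$ and
$A-\kappa=K\kappa\lambda q_\infty$.
\item If $q_\infty=\infty$, then $\lambda/\kappa=\lambda+K\gamma\to0$.
By (M2), $\kappa_{t+1}=\kappa(1+O(\lambda))$ and
$(1-\lambda)\kappa_{t+1}\le\kappa$.
As $K\kappa\gamma=\lambda(1-\kappa)$, both $A-\kappa$ and $K\kappa\rho\gamma$
equal $\lambda+O(\kappa\lambda)$.
\end{itemize}
In each case \eqref{eq:rel} follows.

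Since $\lambda\le\kappa$, the points $\theta,x,y$ lie within
$\kappa\nm e\le Ca\nm u$ of each other.
Hence $N\asymp\nm g+\nm u$, where $g=\gJ(x)$, and \eqref{eq:comp} follows from
(J1) and \eqref{eq:descent}.

By \eqref{eq:ima}, $x_{t+1}-x=(A-\kappa)e+A\gamma\phi$ and
$\kappa_{t+1}\nm{e_{t+1}}^2=\kappa\rho\nm{e+\gamma\phi}^2$. Therefore
\begin{align*}
V_{t+1}-V_t\le{}&(A-\kappa)\IP ge+\gamma\IP{Ag+K\kappa\rho e}{\phi}
-\tfrac K2\kappa\lambda\nm e^2\\
&+L(A-\kappa)^2\nm e^2+C\kappa\gamma^2\nm\phi^2 .
\end{align*}
Substitute $\phi=-g+\delta+\xi$, where $\delta=g-\gJ(y)$ and
$\xi=\bias_t+\zeta_{t+1}$. Thus $\nm\delta\le L\kappa\nm e$. Set
\[
P=\sqrt{\kappa\gamma}\,\nm g,\qquad R=\sqrt{K\kappa\lambda}\,\nm e,
\qquad\text{so that}\quad PR=\kappa\lambda\sqrt{Kq}\,\nm g\nm e .
\]
By \eqref{eq:rel}, the terms in $\IP ge$ add up to $o(PR)$, and
\[
\gamma|\IP{Ag+K\kappa\rho e}{\delta}|
\le(1+o(1))L\kappa\sqrt{q/K}\,PR+L\kappa qR^2
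\le\tfrac{1+o(1)}8PR+\tfrac18R^2 .
\]
The terms $L(A-\kappa)^2\nm e^2$ and $\kappa\gamma^2(\nm g^2+\nm\delta^2)$ are
$o(P^2+R^2)$, while the negative terms are $-(1+o(1))P^2-R^2/2$.
So, for large $t$,
\[
V_{t+1}-V_t\le-\tfrac14(P^2+R^2)+\gamma\IP{Ag+K\kappa\rho e}{\xi}
+C\nu^2\nm\xi^2 .
\]
Here $P^2+R^2\ge ca\nu N^2$ by Lemma \ref{lem:sched}(a), and
$\gamma\nm{Ag+K\kappa\rho e}\le C\nu N$.
Take conditional expectations, and use (D1), (D2) and \eqref{eq:comp}.
The term $\nu^2\omega N^2=(\gamma\omega)a\nu N^2$ is absorbed by the negative
term, which gives \eqref{eq:drift}.
\end{proof}

Condition (C2) allows the bias to be very large at isolated times.
The next lemma shows that $N_t$ cannot be exceptionally large at just those
times.

\begin{lemma}\label{lem:window}
For large $k$ and $t_{k-1}\le s\le t\le t_{k+1}$,
\[
N_t\le CN_s+C\ab_k\max_{s\le j\le t}
\Bigl\|\sum_{s\le i<j}\gamma_i(\bias_i+\zeta_{i+1})\Bigr\| .
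\]
\end{lemma}

\begin{proof}
The weights $\Pi_{i,t}$ and $1-\Pi_{i,t}$ in \eqref{eq:sol} are monotone in $i$,
and are bounded by $1$ and $C\ab_k$ respectively.
Summation by parts and (J1) give
\[
N_t\le CN_s+C\ab_k\max_{s\le j\le t}
\Bigl\|\sum_{s\le i<j}\gamma_i\phi_{i+1}\Bigr\| .
\]
The gradient part of $\phi_{i+1}$ contributes at most
$C\sum_{s\le i<t}\nu_iN_i$.
Since $\sum_{s\le i<t}\nu_i\le C$, Gronwall's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
\textbf{Item 1:}
Fix a large $T$, a level $\Lambda\ge1$, and $n>T$.
Let $\tau$ be the first $t\ge T$ with $V_t>\Lambda$.
Write $\sum'$ for a sum over $T\le t<\tau\wedge n$, and put
$\Psi=E\sum'a_t\nu_tN_t^2$.
All iterates are square integrable, by induction from (J1), (D1) and (D2).
We claim that
\begin{equation}\label{eq:claim}
E\sum\nolimits'D_t\le\tfrac12c_0\Psi+\Lambda\epsilon_T ,
\end{equation}
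where $\epsilon_T$ denotes a quantity, independent of $\Lambda$ and $n$, that
tends to zero as $T\to\infty$.

For $T\le t<\tau$ we have $N_t\le C\sqrt\Lambda$ and $1+V_t\le2\Lambda$.
If there are finitely many windows, (C2) says that $\sum_t\nu_tb_t<\infty$, and
\eqref{eq:claim} is immediate.
Otherwise take $T=t_{k_0}$.
By (C2), $\sum_t\nu_t^2b_t^2\le\sum_kB_k^2<\infty$.
So the second term of $D_t$ contributes at most $\Lambda\epsilon_T$, and so does
the first term on the window $I_{k_0}$.
For $k>k_0$ define
\[
n_k=\min_{s\in I_{k-1}}N_s,\qquad
Z_k=\ab_k\max_{t_{k-1}\le j\le t_{k+1}}
\Bigl\|\sum_{t_{k-1}\le i<j}\gamma_i\zeta_{i+1}\Bigr\| ,
\]
and let $Z_k'$ be $Z_k$ with the sum restricted to $i<\tau\wedge n$.
Doob's inequality, (D2) and (C1) give
\begin{equation}\label{eq:Z}
\sum_{k>k_0}E(Z_k')^2\le
CE\sum\nolimits'\bigl(\Lambda\nu_t^2\sigma_t^2
+\gamma_t\omega_t\,a_t\nu_tN_t^2\bigr)\le\epsilon_T(\Lambda+\Psi).
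\end{equation}
Suppose $t_k<\tau\wedge n$.
By Lemma \ref{lem:window}, the first term of $D_t$, summed over
$t\in I_k$ with $t<\tau\wedge n$, is at most
\[
C\sqrt\Lambda B_k\bigl(n_k+\sqrt\Lambda(B_{k-1}+B_k)+Z_k'\bigr)
\le C\sqrt\Lambda B_kn_k+C\Lambda(B_{k-1}^2+B_k^2)+(Z_k')^2 .
\]
We bound the first term on the right using $n_k\le C\sqrt\Lambda$ if
$B_k\ge\ab_k$, and using Young's inequality otherwise.
For any $\eta>0$ this gives
\[
C\sqrt\Lambda B_kn_k\le\eta\,\ab_kn_k^2+C_\eta\Lambda\min\{B_k,B_k^2/\ab_k\}.
\]
Finally $\ab_kn_k^2\le C\sum_{t\in I_{k-1}}a_t\nu_tN_t^2$, and $I_{k-1}$ lies in
the range of $\sum'$.
Summing over $k$, with $\eta$ small and then $T$ large, proves \eqref{eq:claim}.

From \eqref{eq:drift} and \eqref{eq:claim} we get
\[
EV_{\tau\wedge n}+\tfrac12c_0\Psi\le EV_T+\Lambda\epsilon_T .
\]
Let $n\to\infty$. Then $\Pr\{\tau<\infty\}\le EV_T/\Lambda+\epsilon_T$.
By \eqref{eq:claim} and \eqref{eq:Z}, the series $\sum D_t$ and $\sum Z_k^2$
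converge almost surely on $\{\tau=\infty\}$.
Letting $\Lambda\to\infty$ and then $T\to\infty$ shows that they converge with
probability one.
By Lemma \ref{lem:RS}, $V_t$ has a finite limit $V_\infty$, and
$\sum_ta_t\nu_tN_t^2<\infty$. Item 1 follows from \eqref{eq:comp}.

\textbf{Item 2:}
Lemma \ref{lem:sched}(a) now gives $\liminf_tN_t=0$.
If $q_\infty<\infty$, then $a_t\asymp1$, so $\sum_kn_k^2<\infty$.
Since $V_t$ is bounded and $B_k,Z_k\to0$, Lemma \ref{lem:window} gives
$N_t\to0$. By \eqref{eq:comp}, $\Jb(\theta_t)\to V_\infty$.

\textbf{Item 3:}
Along a subsequence with $N_t\to0$, we have $\gJ(\theta_t)\to0$ and
$\Jb(\theta_t)\to V_\infty$.
So (J4) forces $V_\infty=0$, and \eqref{eq:comp} applies.

\textbf{Item 4:}
The iterates are bounded, and every limit point is a minimizer by Item 3.
\end{proof}

\subsection{Proof of Necessity}

We prove Theorem \ref{thm:2} in four cases.
Two standard devices are used: noise consisting of rare large jumps, and an
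objective function fitted to a trajectory.
We write $G=J'$, and call the sequence produced by \eqref{eq:alg} a \emph{run}.
Note that $\{\theta_t\}$ is unbounded whenever $\{y_t\}$ is.

\medskip\noindent\textbf{Case 1: (C3) fails.}
Take $J(\theta)=\sqrt{1+\theta^2}$, exact gradients, and
$\theta_0=1+\sum_t\gamma_t$.
Since $|G|\le1$, equation \eqref{eq:sol} gives $\theta_t\ge1$ for all $t$.

\medskip\noindent\textbf{Case 2: (C3) holds and (C1) fails.}
Take the same $J$, with no bias. Let $S_k=\sum_{I_k}\nu_t^2\sigma_t^2$.
Choose $H_k\to\infty$ so slowly that $\sum_k\min\{1,S_k/H_k^2\}=\infty$, and
keep only those $k$ of one parity, chosen so that the series still diverges.
For such $k$ and $t\in I_k$, let $\zeta_{t+1}$ take each of the values
$\pm H_k/\nu_t$ with probability $\frac12\min\{1,\nu_t^2\sigma_t^2/H_k^2\}$,
and be zero otherwise.
These variables are taken independent, and there is no noise at other times.

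Apply \eqref{eq:sol} from $t_k$ to $t_{k+2}$.
By Lemma \ref{lem:sched}(b), the gradients contribute at most $C$ in absolute
value, and each nonzero $\zeta_{t+1}$ contributes at least $cH_k$ in absolute
value.
Some $\zeta_{t+1}$ with $t\in I_k$ is nonzero with probability at least
$\frac12\min\{1,S_k/H_k^2\}$.
Conditioning on all the noise except the sign of the first such term gives
\[
\Pr\{|\theta_{t_{k+2}}|\ge cH_k-C\mid\mathcal F_{t_k}\}
\ge\tfrac14\min\{1,S_k/H_k^2\}.
\]
By the conditional Borel--Cantelli lemma, these events occur infinitely often,
almost surely.

\medskip\noindent\textbf{Case 3: (C3) holds, (C2) fails, and $q_\infty<\infty$.}
Here $\sum_kB_k^2=\infty$.
Keep only those $k$ of one parity with $B_k>0$, chosen so that the series still
diverges. Let $\theta_0=1$ and $\phi_{t+1}=b_t-G(y_t)$.
We build $G$ so that the bias in $I_k$ pushes the run up a rise of height
comparable to $B_k^2$.

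Call $(G,A,T)$ \emph{admissible} if $G$ is Lipschitz, $G(x)=x$ for $x\le0$,
$G>0$ on $(0,A)$, $G=0$ on $[A,\infty)$, and the run driven by $G$ satisfies
\begin{equation}\label{eq:adm}
y_T>A,\qquad y_T>\theta_t\ \text{ for every $t\le T$ with $y_t\le A$}.
\end{equation}
We first show that, for an admissible triple,
\begin{equation}\label{eq:esc}
\theta_t,y_t\le y_T\ \text{ for }t\le T;\qquad
v_t\ge0\ \text{ and }\ y_{t+1}\ge y_t\ \text{ for }t\ge T .
\end{equation}
Say that the run has \emph{escaped} at time $t$ if $y_t>A$ and $v_t\ge0$.
Then $\phi_{t+1}\ge0$, so $y_{t+1}\ge\theta_{t+1}\ge y_t\ge\theta_t$, and it has
also escaped at time $t+1$.
Suppose it has not escaped at time $t\le T$.
Let $s\le t$ be the last time with $y_s\le A$, which exists because $v_0=0$.
Then $v_i<0$ for $s<i\le t$.
So $\theta_t$ and $y_t$ are at most $\max\{A,\theta_s\}<y_T$.
In particular the run has escaped by time $T$, and \eqref{eq:esc} follows.
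Admissibility therefore persists when $T$ is increased.

Start from $G(x)=\min\{x,0\}$ and $A=0$.
Given an admissible $(G,A,t_k)$, write $Y=y_{t_k}$, $B=B_k$ and $n=t_{k+2}$.
By \eqref{eq:sol}, \eqref{eq:esc} and Lemma \ref{lem:sched}(b), there is a fixed
$c_1>0$ with $y_n\ge Y+4c_1B$.
Add to $G$ a tent function with base $[Y+c_1B,Y+2c_1B]$ and height $\epsilon B$.
Here $\epsilon>0$ is fixed, with
$\epsilon\sum_{I_k\cup I_{k+1}}\gamma_t\le c_1/2$ for all $k$.

Denote the new run by primes.
The two runs agree up to the first time at which $y_t>Y+c_1B$.
From then until time $n$, induction using \eqref{eq:sol} gives
\[
|\theta_t'-\theta_t|\le c_1B/2,\qquad |y_t'-y_t|\le c_1B/2,\qquad y_t'\ge Y,
\]
because the search directions differ by at most $\epsilon B$ while $y_t'\ge Y$.
Put $A'=Y+2c_1B$. We have $y_n'>Y+3c_1B$.
If $t_k\le t\le n$ and $y_t'\le A'$, then
\[
\theta_t'\le y_t+c_1B/2\le y_t'+c_1B\le Y+3c_1B .
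\]
If $t<t_k$, then $\theta_t'\le Y$.
So the new run satisfies \eqref{eq:adm} with $(A',n)$.

Condition \eqref{eq:adm} survives a uniformly small change of $G$.
We add a second tent, with base $[A/2,A']$, so low that \eqref{eq:adm} still
holds, its slope is at most $2^{-k}$, and each $y_t'$ with $t\le n$ moves by at
most $2^{-k}$. The result is admissible with $(A',n)$, and we continue.

Since $\sum B_k=\infty$, the numbers $A$ tend to infinity.
Each bounded interval is thus modified finitely often.
The limit $G$ is Lipschitz and positive on $(0,\infty)$, and
$\int_0^\infty G\ge\frac12\epsilon c_1\sum B_k^2=\infty$.
So $J$ satisfies (J1), (J2) and (J4).
The final run has $y_{t_{k+2}}\ge A'-2$, with $A'$ from stage $k$.
Hence it is unbounded.

\medskip\noindent\textbf{Case 4: (C2) fails and $q_\infty=\infty$.}
We shape $J$ so that the run moves fast whenever the bias is large, and so gains
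more energy from the bias than it loses to damping.

The series in (C2) still diverges if $B_k$ is replaced by
$\min\{B_k,\delta\}$, for any $\delta>0$.
It therefore also diverges if $\delta$ is allowed to decrease slowly to zero
with $k$. By reducing $b_t$, we may thus assume $B_k\to0$.
Put $w_k=\min\{1,B_k/\ab_k\}$. Then
\begin{equation}\label{eq:w}
\sum_kB_kw_k=\infty,\qquad \ab_kw_k^2\le B_kw_k,\qquad
B_k=\max\{B_k,\ab_k\}\,w_k .
\end{equation}
We shall choose a small $\eta$, then a small $\epsilon$, then a large $T$.
With $s_t=\sum_{i<t}\nu_i$, define the target speed
\[
F_t=\epsilon\sup_kw_k\exp(-\eta|s_t-s_{t_k}|)\in(0,\epsilon].
\]
On $I_k$ we have $F_t\ge c\epsilon w_k$. So \eqref{eq:w} gives
\begin{equation}\label{eq:small}
\sum_{t\in I_k}\nu_tb_t/F_t\to0 .
\end{equation}

Take $\theta_0=0$ and $T$ with $b_{T-1}>0$.
Let $\phi_t=0$ for $t<T$, and choose $\phi_T\in(0,b_{T-1}]$ with
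$0<u_T\le F_T$.
For $t\ge T$ put $f_t=\min\{F_t,u_T\exp(\eta(s_t-s_T))\}$.
Then $f_T=u_T$, $|\log(f_{t+1}/f_t)|\le\eta\nu_t$, and $f_t=F_t$ eventually.
Let $\bias_t=b_t$ when $f_t=F_t$, and $\bias_t=0$ otherwise.
Continue the run by
\[
\phi_{t+1}=\bias_t-g_t,\qquad g_{t+1}=g_t+\nu_t(u_t-f_t-g_t),\qquad g_T=0 .
\]
By \eqref{eq:euler}, the vector $X_t=(u_t-f_t,\;g_t)^\top$ satisfies
\[
X_{t+1}=(I+\nu_t\Gamma)X_t
+O\bigl(\lambda_t(\nm{X_t}+f_t)+\eta\nu_tf_t+\nu_t\bias_t\bigr),\qquad
\Gamma=\begin{pmatrix}0&-1\\1&-1\end{pmatrix}.
\]
The eigenvalues of $\Gamma$ are $(-1\pm i\sqrt3)/2$.
So, in a suitable fixed norm, $\nm{I+\nu\Gamma}=\sqrt{1-\nu+\nu^2}$.
For small $\eta$ and large $T$, the ratio $\chi_t=\nm{X_t}/f_t$ therefore obeys
\[
\chi_{t+1}\le(1-\nu_t/4)\chi_t+C\eta\nu_t+C\nu_t\bias_t/f_t,\qquad \chi_T=0 .
\]
By \eqref{eq:small}, $\sup_t\chi_t\le C\eta+o(1)$ as $T\to\infty$.
Hence we can fix $\eta$, independently of $\epsilon$, so that for large $T$ and
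all $t\ge T$,
\[
|u_t-f_t|\le f_t/2,\qquad |g_t|\le f_t/2 .
\]
Then $|g_{t+1}-g_t|\le\nu_tf_t$, while \eqref{eq:euler} and \eqref{eq:small}
give $\nu_tf_t/4\le y_{t+1}-y_t\le2\nu_tf_t$.
Let $G(x)=\min\{x,0\}$ for $x\le y_T$, and let $G$ interpolate linearly between
the values $G(y_t)=g_t$, $t\ge T$.
This function is $4$-Lipschitz, and our run is a run for its primitive $J$, with
bias at most $b_t$.

By \eqref{eq:euler} and $\nu_t^2=o(\lambda_t)$,
\begin{align*}
J(y_{t+1})-J(y_t)&\ge\nu_tu_tg_t-C\lambda_tf_t^2-C\nu_t^2\bias_tf_t,\\
\tfrac12(u_{t+1}^2-u_t^2)&\ge\nu_tu_t(\bias_t-g_t)-C\lambda_tf_t^2 .
\end{align*}
So, for large $t$, the energy $J(y_t)+u_t^2/2$ has increments at least
$\frac14\nu_tb_tF_t-C\lambda_tF_t^2$, with $C$ independent of $\epsilon$.
Let $W_n=\sum_{k:\,t_{k+1}\le n}B_kw_k$.
Then $\sum_{t<n}\nu_tb_tF_t\ge c\epsilon W_n$.
By Lemma \ref{lem:sched}(c),
$\lambda_t\le C_\eta\nu_t\ab_k\exp(\eta|s_t-s_{t_k}|)$ for all $t$ and $k$.
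Hence
\[
\sum_{t<n}\lambda_tF_t^2\le C_\eta\epsilon^2\sum_k\ab_kw_k^2
\sum_{t<n}\nu_t\exp(-\eta|s_t-s_{t_k}|)\le C_\eta'\epsilon^2(W_n+1),
\]
where the windows with $t_{k+1}>n$ are bounded by a geometric series.
For small $\epsilon$, the energy therefore tends to infinity.
Since $u_t$ and $g_t$ are bounded, $J(y_t)\to\infty$ and $y_t\to\infty$.
Thus $J$ is defined on all of $\R$.
It satisfies (J1) and (J2), because the gaps $y_{t+1}-y_t$ are bounded.
This completes the proof of Theorem \ref{thm:2}. \qed

\subsection{Proof That the Gradient Need Not Converge}

The idea behind Theorem \ref{thm:3} is that crossing a well at time $t$ costs
energy of order $a_t$, and $a_t\to0$.
A run that waits longer and longer near stationary points between crossings can
therefore afford infinitely many of them.

Let $r_k=1+1/k$ for $k\ge1$.
Choose an odd $C^\infty$ function $G$ with the following properties: it is
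nonnegative on $[0,\infty)$; its zeros there are exactly $0$, $1$ and the $r_k$;
it is nondecreasing just to the right of each $r_k$; and $G(x)=x$ for $x\ge3$.
On $[0,2]$ one can take a sum of standard bump functions with rapidly decreasing
heights. Let $J(x)=\int_0^xG$.
This function is even, is strictly increasing on $[0,\infty)$, and satisfies
(J1) and (J2).

Consider the exact runs with $\theta_0=p\in(-1,3)$.
By Lemma \ref{lem:drift}, $V_t$ is nonincreasing after a time $T_0$ that does
not depend on $p$. So $(y_t,u_t)$ is uniformly bounded.
By \eqref{eq:euler}, uniformly in $p$,
\begin{equation}\label{eq:ham}
\begin{gathered}
y_{t+1}=y_t+\nu_tu_t+o(\nu_t),\qquad u_{t+1}=u_t-\nu_tG(y_t)+o(\nu_t),\\
V_t=J(y_t)+\tfrac12u_t^2+o(1),\qquad \theta_t=y_t+o(1).
\end{gathered}
\end{equation}

Suppose, for a contradiction, that $G(\theta_t)\to0$ for every $p$.
The limit points of a run form an interval of zeros of $G$.
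So $\theta_t$ and $y_t$ converge to a zero $\theta_\infty(p)$.
Since $\liminf_tN_t=0$, we have $V_t\downarrow J(\theta_\infty(p))$.
Each $V_t$ is continuous in $p$, so monotonicity and \eqref{eq:ham} give the
following property.
\begin{enumerate}
\item[(U)] For each $p$ and $\delta>0$, there is a time after which all runs
from some neighborhood of $p$ satisfy $|y_t|<|\theta_\infty(p)|+\delta$.
\end{enumerate}
In particular, the sets $U_k=\{p:|\theta_\infty(p)|<r_k\}$ are open.

\medskip\noindent\textbf{Step 1.}
\emph{Let $p\in\partial U_k$, and let $p_n\to p$ with $p_n\in U_k$.
For any fixed $T$, the number of passages of the run from $p_n$, after time $T$,
from below $-r_{k+1}$ to above $r_{k+1}$ tends to infinity with $n$.}

Fix $h\in(J(r_{k+1}),J(r_k))$.
Let $\tau_n$ be the first $t\ge T_0$ with $V_t<h$ on the run from $p_n$.
It is finite because $p_n\in U_k$.
It tends to infinity because $V_t\ge J(r_k)$ on the run from $p$.
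By \eqref{eq:ham}, $(y_{\tau_n},u_{\tau_n})$ approaches the curve
$J(y)+u^2/2=h$.
This curve is a periodic orbit of $\dot y=u$, $\dot u=-G(y)$, and it extends
beyond $\pm r_{k+1}$.
Equation \eqref{eq:ham} is a consistent Euler scheme for this system.
By Gronwall's inequality, for large $n$ the run follows the orbit for any
prescribed number of periods.

\medskip\noindent\textbf{Step 2.}
\emph{Let $|\theta_\infty(p)|=r_k$.
There are a time $T$ and a neighborhood $W$ of $p$ such that, for all runs from
$W\setminus U_k$ and all $t\ge T$, $y_t$ has the sign of $\theta_\infty(p)$.}

By symmetry, let $\theta_\infty(p)=r_k$.
Choose $\delta\le1$ such that $G$ is nondecreasing on $[r_k,r_k+\delta]$. Then
\begin{equation}\label{eq:JG}
J(y)\le J(r_k)+G(y)\qquad\text{for }0\le y\le r_k+\delta .
\end{equation}
Choose $T$ as in (U), and so large that the run from $p$ has $y_t>0$ for
$t\ge T$.
If the claim fails, there are $p_n\to p$ outside $U_k$ whose runs have a first
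time $\tau_n\ge T$ with $y_{\tau_n}\le0$. By continuity, $\tau_n\to\infty$.

For large $n$, choose times $T\le j_0<j_1<j_2<j_3=\tau_n$ such that the sum of
$\lambda_t$ over each $[j_i,j_{i+1})$ lies in $[1,2]$.
Then $j_0\to\infty$, and $a_t\asymp a:=a_{\tau_n}$ on $[j_0,j_3]$.
By \eqref{eq:ima}, the sequence $z_t=\theta_t+e_t$ satisfies
\[
z_{t+1}=z_t-\gamma_tG(y_t),\qquad
\theta_{t+1}=(1-\lambda_t)\theta_t+\lambda_tz_{t+1}.
\]
So $z_t$ is nonincreasing on $[j_0,j_3]$, and
\[
\theta_{j_1}\ge\Pi_{j_0,j_1}\theta_{j_0}+(1-\Pi_{j_0,j_1})z_{j_1},\qquad
\theta_{j_3}\le\Pi_{j_2,j_3}\theta_{j_2}+(1-\Pi_{j_2,j_3})z_{j_2}.
\]
Both products are at most $1/2$, and $\theta_t$ is bounded.
Hence $z_{j_1}\le C$ and $z_{j_2}\ge-C$.
On $[j_1,j_2)$ we thus have $|e_t|\le C$ and $\sum\gamma_tG(y_t)\le C$.
As $\gamma_t\asymp\lambda_t/a^2$, some $t$ in this range has $G(y_t)\le Ca^2$.
At that time, \eqref{eq:JG} and $\kappa_t\asymp a^2$ give
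$V_t\le J(r_k)+Ca^2$.

On the other hand, $y_{\tau_n}\to0$ and $V_{\tau_n}\ge J(r_k)$.
By \eqref{eq:ham}, $|u_t|\ge c$ on an interval that starts at $\tau_n$ and on
which $\sum\nu_t\asymp1$.
By \eqref{eq:drift}, $V_t$ falls by at least $ca$ on that interval.
So $V_\infty\le J(r_k)+Ca^2-ca<J(r_k)$ for large $n$, contradicting
$p_n\notin U_k$.

\medskip\noindent\textbf{Step 3.}
\emph{Let $G(r)=0$, and let $T$ be so large that $L\alpha_t<1$ and $\mu_t>0$ for
$t\ge T$. Let $W$ be an interval of initial points on which $y_T\ne r$.
Suppose that each point of $W$ has a neighborhood whose runs, after a common
time, all stay strictly on one side of $r$.
Then the number of $t\ge T$ with $y_t<r\le y_{t+1}$ is finite and constant
on $W$.}

Suppose $y_t=r$ with $t>T$.
Then $v_t\ne0$, since otherwise the run stays at $r$ forever.
From \eqref{eq:alg},
\begin{gather*}
y_{t+1}-y_t=\mu_t(1-\ell+\ell\mu_{t+1})v_t,\\
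(y_t-y_{t-1})+\ell\alpha_{t-1}G(y_{t-1})=(1-\ell+\ell\mu_t)v_t .
\end{gather*}
Since $|G(y_{t-1})|\le L|y_t-y_{t-1}|$, both increments have the sign of $v_t$.
So $y_{t-1}$ and $y_{t+1}$ lie strictly on opposite sides of $r$.
The count is therefore unchanged by small changes of $p$, and $W$ is connected.

\medskip\noindent\textbf{Step 4.}
\emph{Let $W$ be an open interval that meets $\partial U_k$.
There is an open interval $W'$, with closure in $W$, that meets
$\partial U_{k+1}$, and all of whose runs pass at least $k$ times from below
$-1$ to above $1$.}

The interval $W$ contains an endpoint $p$ of a component of $U_k$.
Choose a large $T$ with $|y_T|>r_{k+1}$ on the run from $p$.
Let $W'\subset U_k$ be a short open interval with endpoint $p$.
On $W'$ we have $|y_T|>r_{k+1}$, and Step 1 gives the $k$ passages.
Step 1 also shows that the count in Step 3 is unbounded on $W'$, both for $r=0$
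and for $r=r_{k+1}$.

If $W'\subset U_{k+1}$, then by (U), Step 3 applies with $r=r_{k+1}$.
If $W'\cap U_{k+1}=\emptyset$, then $|\theta_\infty|=r_{k+1}$ on $W'$, and by
Step 2, Step 3 applies with $r=0$.
Both cases are impossible, so $W'$ meets $\partial U_{k+1}$.

\medskip
The runs from $0$ and $2$ are constant, so $0\in U_1$ and $2\notin U_1$.
We can therefore apply Step 4 repeatedly, starting from $W=(-1,3)$.
The nested intervals have a common point.
Its run passes infinitely often from below $-1$ to above $1$, which contradicts
its convergence. This proves Theorem \ref{thm:3}. \qed

\section{Various Batch Updating Options}

\subsection{Options for the Search Direction}

Let $\phi_{t+1}=\pi_{t+1}\circ h_{t+1}$ be the componentwise product of a random
mask $\pi_{t+1}$ and a measurement $h_{t+1}$, which are conditionally
independent given $\mathcal F_t$.
Each component of the mask has conditional mean one and conditional variance at
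most $\omega_t$. The options of \cite{RV} are as follows.

\noindent\textbf{Option 1:} All coordinates are updated, and $\omega_t=0$.

\noindent\textbf{Option 2:} One uniformly chosen coordinate is updated, and
$\omega_t=d-1$.

\noindent\textbf{Option 3:} Several directions from Option 2 are averaged.
By convexity, the bias and variance bounds for Option 2 remain valid.

\noindent\textbf{Option 4:} Each coordinate is updated with probability
$\rho_t$, and $\omega_t=(1-\rho_t)/\rho_t$.

In these options $h_{t+1}=-\gJ(y_t)+\xi_{t+1}$.

\noindent\textbf{Options 1A through 4A:}
The masks are the same, but with increments $c_t>0$ and unit coordinate vectors
$\mathbf e_i$,
\[
h_{t+1,i}=\frac{J(y_t-c_t\mathbf e_i)-J(y_t+c_t\mathbf e_i)
+\xi^-_{t+1,i}-\xi^+_{t+1,i}}{2c_t}.
\]
Each error vector $\xi_{t+1}$, $\xi^\pm_{t+1}$ has conditional mean zero and
conditional second moment at most $M_t^2(1+\nm{\gJ(y_t)}^2)$.

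\subsection{Convergence Theorem}

\begin{theorem}\label{thm:4}
Assume (J1), (M1), (M2), (C3) and $\gamma_t\omega_t\to0$.
Then (D1), (D2), (C1) and (C2) hold, so that Theorem \ref{thm:1} applies, in
each of the following cases.
\begin{enumerate}
\item Options 1 through 4, if $\sum_t(1+\omega_t)\nu_t^2M_t^2<\infty$.
\item Options 1A through 4A, if $\sum_t\gamma_tc_t^2<\infty$ and
$\sum_t(1+\omega_t)\nu_t^2M_t^2/c_t^2<\infty$.
\end{enumerate}
\end{theorem}

\subsection{Analysis of the Options}

\begin{proof}[Proof of Theorem \ref{thm:4}]
Conditional independence gives $E_t\phi_{t+1}=E_th_{t+1}$ and
\[
E_t\nm{\zeta_{t+1}}^2\le\omega_t\nm{E_th_{t+1}}^2
+(1+\omega_t)E_t\nm{h_{t+1}-E_th_{t+1}}^2 .
\]
In the first case, by \eqref{eq:descent}, we can take $b_t=0$ and
$\sigma_t^2=C(1+\omega_t)M_t^2$.
In the second case, a central difference is the average of a partial derivative
over a segment, so its error is at most $Lc_t/2$.
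Hence (D1) and (D2) hold, with $2\omega_t$ in place of $\omega_t$, for
\[
b_t=\tfrac12\sqrt d\,Lc_t,\qquad
\sigma_t^2=C\omega_tc_t^2+C(1+\omega_t)M_t^2/c_t^2 .
\]
Condition (C2) follows from $\sum_t\gamma_tb_t^2<\infty$.
Condition (C1) follows because
$\nu_t^2\omega_tc_t^2\le(\gamma_t\omega_t)\gamma_tc_t^2$.
\end{proof}

As an illustration, take the schedules of Example \ref{ex:2}, and let $\beta=0$
stand for momentum bounded away from one.
Increments $c_t\asymp t^{-r}$, with $r>0$ and constant $M_t$ and $\omega_t$,
give $b_t\asymp t^{-r}$ and $\sigma_t\asymp t^r$.
Condition (C3) means $p\le1+\beta$.
In that case $t_{k+1}\le Ct_k$, so the series in (C2) is comparable to
$\sum_ta_t\nu_t\min\{b_t/a_t,(b_t/a_t)^2\}$.
Since $b_t/a_t$ is comparable to a power of $t$ and $\sum_ta_t\nu_t=\infty$,
this converges exactly when $\sum_t\gamma_tb_t^2$ does.
Thus (C1)--(C3) are equivalent to
\[
p\le1+\beta,\qquad 1+\beta-p<2r<\max\{2p-2\beta,\;p\}-1 .
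\]
The table compares two cases with the earlier conditions.
\begin{center}
\begin{tabular}{lcc}
\hline
& Step exponent & Increment exponent\\
\hline
Conditions \eqref{eq:old} & $3/4<p\le1$ & $1-p<r<p-1/2$\\
(C1)--(C3), $\sup_t\mu_t<1$ & $2/3<p\le1$ & $(1-p)/2<r<p-1/2$\\
(C1)--(C3), $\mu_t=t/(t+3)$ & $3/2<p\le2$ & $1-p/2<r<(p-1)/2$\\
\hline
\end{tabular}
\end{center}
With Nesterov's momentum and $1<p\le3/2$, Theorem \ref{thm:2} shows that no
exponent $r$ guarantees convergence on the basis of the bias and variance bounds
alone.

\section{Conclusions}

Under (M1) and (M2), conditions (C1)--(C3) characterize the bias and variance
sequences for which the conclusions of \cite[Theorem 1]{RV} are guaranteed.
This holds for the plain, Heavy Ball and Nesterov iterations alike.
Under these conditions, the gradient converges to zero for every objective
function satisfying (J1) if and only if $\alpha_tm_t^2$ is bounded.

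Two questions remain open.
The first is the behavior of schedules for which $\alpha_tm_t$ does not tend to
zero, such as Nesterov's method with a constant step.
The second is whether (C2) remains necessary within the smaller class (J4) when
$q_\infty=\infty$.

\end{document}
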